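# Majorization and the Helly number of Cartesian powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Helly number $h$ is supermultiplicative on discrete sets. Hence every nonempty finite set $S$ has a *Helly capacity* $\Theta(S)=\lim_{n\to\infty} h(S^n)^{1/n}$, which is at most $|S|$.

We determine the finite subsets of the real line for which $\Theta(S)=|S|$. If no multiset of points of $S$ majorizes a different one, then $h(S^n)$ is within a polynomial factor of $|S|^n$. Otherwise $\Theta(S)<|S|$. For instance, for $0<\alpha<1$ we have $\Theta(\{0,\alpha,1\})=3$ if and only if $\alpha$ is irrational.

The upper bound comes from a density theorem for convex hulls of subsets of $S^n$. This theorem also extends the sunflower theorem of Bucić, He and Lee to systems of $q$ sets, repetitions allowed, that cover every element $0$, $p$ or $q$ times.

## 1 Introduction

Let $S\subseteq\mathbb R^d$ be nonempty. The *Helly number* $h(S)$ is the least $h$ such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $h$ members with no common point in $S$. Doignon [11], Bell [6] and Scarf [18] prove that $h(\mathbb Z^d)=2^d$. When $S$ is discrete, Averkov [4] shows that $h(S)$ equals the *facet number* $f(S)$. This is the supremum of the number of facets of a maximal closed convex set with no point of $S$ in its interior.

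Conforti and Di Summa [8] prove that $h(S_1\times S_2)\ge h(S_1)h(S_2)$ for discrete sets $S_1,S_2$. Equality holds for lattices, while an example of Averkov and Weismantel [5] shows that it can fail on the line. We ask how far the excess can accumulate when a finite set is multiplied by itself many times. By supermultiplicativity, the limit

$$\Theta(S)=\lim_{n\to\infty}h(S^n)^{1/n}$$

exists. We call it the *Helly capacity* of $S$, by analogy with the Shannon capacity of a graph [19].

The question has a direct meaning in Integer Programming. Let $S\subset\mathbb R$ be finite, with $|S|\ge2$, and consider an infeasible system of linear inequalities in $n$ variables that must take their values in $S$. In the worst case, an infeasible subsystem needs $h(S^n)$ inequalities. One such subsystem is obtained by choosing a violated inequality for each of the $|S|^n$ assignments. If $S$ is an arithmetic progression, $2^n$ inequalities suffice. For which $S$ can the exhaustive certificate be shortened by an exponential factor? In other words, when is $\Theta(S)<|S|$?

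Helly numbers of powers of infinite subsets of the line are studied by Dillon [10], Ambrus et al. [2] and Arun and Dillon [3]; see also Garber [13] for periodic sets. We know of no earlier work on the growth rate for finite sets.

The closest results concern sunflowers. Distinct sets $A_1,\dots,A_q$ form a *sunflower* if every element lies in none, one or all of them. Erdős and Szemerédi [12] conjectured that, for fixed $q$, a family of subsets of $[n]=\{1,\dots,n\}$ with no such sunflower is exponentially smaller than $2^n$. The case $q=3$ is treated by Naslund and Sawin [17]. Bucić, He and Lee [7] recently proved the conjecture, with the bound $3(2-\frac1{16q^3})^n$, and Costa and Della Fiore [9] improve the base. The average of a sunflower has its coordinates in $\{0,1/q,1\}$, and from this one easily deduces that $\Theta(\{0,1,q\})<3$. This reasoning does not apply to a set such as $\{0,2,5\}$.

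Our answer is in terms of majorization (see, e.g., [15]). Let $x,y\in\mathbb R^m$ have their entries sorted in nondecreasing order. We write $y\prec x$, and say that $x$ *majorizes* $y$, if

$$\sum_{i=1}^k y_i\ge\sum_{i=1}^k x_i\quad\forall k\in[m],\qquad\text{with equality for }k=m.$$

Unsorted vectors are compared after sorting. We call $S\subset\mathbb R$ *majorization-free* if, for all $m$ and all $x,y\in S^m$, the relation $y\prec x$ holds only when $y$ is a rearrangement of $x$.

Our results are organized as follows. In Section 2 we show that $h(S^n)\ge |S|^n/(n+1)^{|S|-1}$ when $S\subset\mathbb R$ is finite and majorization-free. We also decompose an arbitrary majorization into elementary steps, by a variant of the Euclidean algorithm. In Section 3 we use these steps to prove that every majorization occurs in the convex hull of every sufficiently dense subset of $S^n$, where an exponentially small density is sufficient.

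In Section 4 we deduce our main result: *a finite set $S\subset\mathbb R$ satisfies $\Theta(S)=|S|$ if and only if it is majorization-free.* Thus $h(S^n)=f(S^n)$ is either within a polynomial factor of $|S|^n$ or exponentially smaller. The second case occurs for every finite set of at least three rational numbers. We also find the points of continuity of $\Theta$, treat finite grids in $\mathbb R^d$, and extend the sunflower theorem. We do not settle the question for arbitrary finite subsets of $\mathbb R^d$.

The linear algebra in Section 3 is modeled on [7]. From there we take the idea of replacing a letter by a sum of other letters modulo a space of small dimension, the pigeonhole argument over tensor factors, and the final averaging over permutations (see also [1, 17]). As in [7, 9], the argument is centered at one member of the family. The new feature is that the replacement is applied to a convex combination built at an earlier stage, and not only to a single member. This allows the argument to be iterated. Counting dimensions for several points at once is in the spirit of Naslund's partition rank [16].

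## 2 Helly capacity and majorization

A finite subset $T$ of $S$ is in *$S$-convex position* if every point of $T$ is a vertex of $\operatorname{conv}(T)$ and $\operatorname{conv}(T)\cap S=T$. We use two known results.

**Theorem 1** (Hoffman [14]; see [8, Theorem 3]) *If $S\subset\mathbb R^d$ is nonempty and finite, then $h(S)$ is the largest size of a subset of $S$ in $S$-convex position.*

**Theorem 2** ([8, Theorem 12]) *If $S_1\subset\mathbb R^{d_1}$ and $S_2\subset\mathbb R^{d_2}$ are nonempty and discrete, then $h(S_1\times S_2)\ge h(S_1)h(S_2)$.*

By Theorem 2 and Fekete's lemma, $\Theta(S)=\sup_n h(S^n)^{1/n}$ for every nonempty finite set $S$. Together with Theorem 1, this gives

$$h(S^n)\le\Theta(S)^n\le|S|^n\quad\forall n\ge1.\tag{1}$$

Given a finite set $X\subset\mathbb R$, a *class* of $X^n$ is the set of all rearrangements of one vector in $X^n$.

**Theorem 3** *Let $S\subset\mathbb R$ be nonempty and finite, and let $n\ge 1$. Assume that for $x,y\in S^n$ the relation $y\prec x$ holds only when $y$ is a rearrangement of $x$. Then*

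$$h(S^n)\ge\frac{|S|^n}{(n+1)^{|S|-1}}.$$

*Proof.* Let $C$ be the class of $x\in S^n$. The sum of the $k$ smallest entries of a vector is a concave function. It is constant on $C$, and it is linear when $k=n$. Hence $y\prec x$ for every $y\in\operatorname{conv}(C)$, and the assumption gives $\operatorname{conv}(C)\cap S^n=C$. All points of $C$ have the same Euclidean norm, so they are vertices of $\operatorname{conv}(C)$. Thus every class is in $S^n$-convex position. Since there are at most $(n+1)^{|S|-1}$ classes, Theorem 1 yields the bound. $\square$

### 2.1 Constructible patterns

Fix a nonempty finite set $X\subset\mathbb R$. A *pattern* is a finite multiset $\mathcal P=\{(x_1,y_1),\dots,(x_m,y_m)\}$ of pairs in $X\times\mathbb R$. A vector $v\in\mathbb R^N$ is obtained from $u\in X^N$ by *applying* $\mathcal P$ if there are distinct coordinates $i_1,\dots,i_m$ such that $(u_{i_j},v_{i_j})=(x_j,y_j)$ for $j\in[m]$, and $u,v$ agree in all other coordinates.

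We define recursively what it means for a pattern to be *constructible with weights* $\mu$, where $\mu$ is a nonnegative vector whose entries add up to one.

(C1) The empty pattern is constructible with weights $(1)$.

(C2) If $\mathcal P$ is constructible with weights $\mu$ and $x\in X$, then so is the pattern obtained by adding the pair $(x,x)$ to $\mathcal P$.

(C3) Let $\mathcal P$ be constructible with weights $\mu$, and let $(x^*,y^*)\in\mathcal P$, $\beta\in X$ and $0<\lambda\le1$. First replace one copy of $(x^*,y^*)$ with the two pairs $(x^*,\beta)$ and $(\beta,y^*)$. Then replace every pair $(x,y)$ with $(x,\lambda y+(1-\lambda)x)$. The resulting pattern is constructible with weights $(\lambda\mu,1-\lambda)$.

Note that if a pattern with $m\ge1$ pairs is constructible with weights $\mu$, then $\mu$ has at most $m$ entries.

**Lemma 4** *Let $x_1\le\dots\le x_m$ be points of $X$, and let $y_1,\dots,y_m\in\mathbb R$ satisfy the following conditions:*

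*a) $\sum_{i=1}^k(y_i-x_i)\ge0$ for every $k\in[m]$, with equality for $k=m$;*

*b) there are no indices $i\le k<l\le j$ such that $y_i>x_l$ and $y_j<x_k$.*

*Then $\{(x_1,y_1),\dots,(x_m,y_m)\}$ is constructible. If moreover $X=\{0,1\}$ and $y_1,\dots,y_m\in\frac1q\mathbb Z$ for a positive integer $q$, then the weights can be chosen in $\frac1q\mathbb Z$.*

*Proof.* We use induction on $m$, the case $m=0$ being (C1). If $y_i=x_i$ for some $i$, then deleting this pair preserves a) and b), and we conclude by (C2). So we assume that $y_i\ne x_i$ for all $i$. By a), we then have $m\ge2$, $y_1>x_1$ and $y_m<x_m$.

Let $y_i(t)=x_i+t(y_i-x_i)$. Condition b) for the quadruple $(1,1,m,m)$ gives $y_1\le x_m$ or $y_m\ge x_1$. Hence $y_1(t)=x_m$ or $y_m(t)=x_1$ for some $t\ge1$. Let $t_0$ be the least $t\ge1$ for which some $y_i(t)$ belongs to $\{x_1,\dots,x_m\}$, and put $z_i=y_i(t_0)$ for $i\in[m]$.

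The numbers $z_1,\dots,z_m$ satisfy a). By the minimality of $t_0$, the inequality $z_i>x_l$ implies $y_i>x_l$, and $z_j<x_k$ implies $y_j<x_k$. Hence they satisfy b) as well.

Fix $i$ with $z_i\in\{x_1,\dots,x_m\}$. We assume that $z_i>x_i$. The other case is symmetric, since a) and b) are invariant under changing all signs and reversing the order of the indices. Let $e$ be the least index such that $x_e=z_i$. Then $e>i$ and

$$z_i>x_l\quad\forall l<e.\tag{2}$$

Delete the index $e$, and put $z'_i=z_e$ and $z'_r=z_r$ for $r\ne i,e$.

**Claim.** *The pairs $(x_r,z'_r)$, $r\in[m]\setminus\{e\}$, satisfy a) and b).*

*Proof of claim.* We have $z'_i-x_i=(z_i-x_i)+(z_e-x_e)$. So the total sum in a) is unchanged, and the partial sum for $z'$ up to an index $k$ is also a partial sum for $z$, unless $i\le k\le e-2$. For such a $k$, condition b) for $z$ and (2) give $z_r\ge x_{r-1}$ for $i<r\le k$, by the quadruple $(i,r-1,r,r)$. They also give $z_e\ge x_k$, by the quadruple $(i,k,k+1,e)$. Therefore

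$$\sum_{r=1}^k(z'_r-x_r)\ \ge\ \sum_{r=1}^{i-1}(z_r-x_r)+(x_k-x_i)+\sum_{r=i+1}^k(x_{r-1}-x_r)\ =\ \sum_{r=1}^{i-1}(z_r-x_r)\ \ge\ 0.$$

This proves a).

Suppose that a quadruple $(i',k,l,j)$ of indices different from $e$ violates b) for $z'$. Then b) is violated for $z$ by

- $(i',k,l,j)$, if $i\notin\{i',j\}$;
- $(i',k,l,e)$, if $j=i$;
- $(i,k,l,j)$, if $i'=i$ and $l<e$, because of (2);
- $(e,\max\{k,e\},l,j)$, if $i'=i$ and $l>e$.

This contradiction proves b). $\diamond$

By induction, the pattern in the claim is constructible. We apply (C3) to it with $(x^*,y^*)=(x_i,z_e)$, $\beta=x_e$ and $\lambda=1/t_0$. The first replacement yields the pairs $(x_r,z_r)$, $r\in[m]$, and the second yields the pairs $(x_r,y_r)$.

Finally, let $X=\{0,1\}$ and $y_1,\dots,y_m\in\frac1q\mathbb Z$. Then $t_0|y_i-x_i|=1$, so $\lambda=q'/q$ for a positive integer $q'$, and all $z_r$ lie in $\frac1{q'}\mathbb Z$. By induction, the weights $\mu$ of the pattern in the claim can be chosen in $\frac1{q'}\mathbb Z$. The entries of $(\lambda\mu,1-\lambda)$ then lie in $\frac1q\mathbb Z$. $\square$

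If $y_1\le\dots\le y_m$, then b) holds automatically and a) says that $y\prec x$. This gives the following.

**Corollary 5** *If $x\in X^m$ and $y\in\mathbb R^m$ are sorted and $y\prec x$, then $\{(x_1,y_1),\dots,(x_m,y_m)\}$ is constructible.*

For example, let $x=(0,0,0,1,1)$ and $y=(\frac25,\dots,\frac25)$. The construction passes through patterns in which all $y_i$ equal $\frac12$, then $\frac23$, then $\frac25$. Its nonzero weights are $\frac15,\frac15,\frac15,\frac25$.

## 3 Patterns in dense subsets of $X^n$

Given weights $\mu$ and $T\subseteq\mathbb R^n$, let $T_\mu$ be the set of all points $\sum_j\mu_jt^j$, where the $t^j$ are points of $T$, not necessarily distinct. Thus $T\subseteq T_\mu\subseteq\operatorname{conv}(T)$.

We look for a point of $T_\mu$ that arises from a point of $T$ by applying a given pattern in several places. To this end we divide the coordinates into blocks, and encode the possible contents of a block as follows.

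A *table* of *width* $N\ge1$ for a pattern $\mathcal P$ consists of a finite set $A$ of *letters*, a nonempty subset $\Omega\subseteq A$, a map $b:A\to\Omega$ that is the identity on $\Omega$, and a map $\pi:A\to\mathbb R^N$, such that:

- the vectors $\pi(a)$, $a\in\Omega$, lie in a single class of $X^N$;
- for every $g\in A\setminus\Omega$, the vector $\pi(g)$ is obtained from $\pi(b(g))$ by applying $\mathcal P$.

The maps $b$ and $\pi$ act on words letter by letter, so that $b(w)\in\Omega^n$ and $\pi(w)\in\mathbb R^{Nn}$ for $w\in A^n$.

Let $E$ be the vector space over $\mathbb F_2$ with basis $A$. Then $E^{\otimes n}$ has basis $A^n$. For $a\in\Omega$, define

$$\sigma_a=\sum_{g\in A:\ b(g)=a}g\ \in E.$$

Given weights $\mu$, a number $0<\varepsilon\le1$ and a set $T\subseteq X^{Nn}$, we consider three subspaces of $E^{\otimes n}$:

- $V_T$ is spanned by the words $w\in\Omega^n$ with $\pi(w)\in T$;
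- $B_T$ is spanned by the words $w\in A^n$ with $\pi(w)\notin T_\mu$;
- $U_\varepsilon$ is spanned by the tensors $e_1\otimes\dots\otimes e_n$ in which at least $\varepsilon n$ factors belong to $\{\sigma_a:a\in\Omega\}$ and the other factors are letters.

We say that the table is *$\varepsilon$-sound for $\mu$* if

$$\dim\big(V_T\cap(U_\varepsilon+B_T)\big)\le(\varepsilon|\Omega|)^n\quad\forall n\ge1,\ \forall T\subseteq X^{Nn}.\tag{3}$$

As we shall see, if the pattern does not occur in $T$ then $V_T\subseteq U_\varepsilon+B_T$, so that (3) bounds the size of $T$. The more general form (3) is what makes an induction possible.

**Theorem 6** *Let $\mathcal P$ be constructible with weights $\mu$. Then for every $0<\varepsilon\le1$ there is a table for $\mathcal P$ that is $\varepsilon$-sound for $\mu$.*

*Proof.* We follow the recursive definition.

For (C1), let $A=\{a,g\}$, $\Omega=\{a\}$, $N=1$ and $\pi(a)=\pi(g)\in X$. All words of $A^n$ have the same image under $\pi$. If this image is not in $T$, then $V_T=\{0\}$. Otherwise $B_T=\{0\}$ and $V_T$ is spanned by a single word. This word is not in $U_\varepsilon$, because the coefficients of every element of $U_\varepsilon$ add up to zero. In both cases the left-hand side of (3) is zero.

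For (C2), append a coordinate with value $x$ to all vectors $\pi(g)$, $g\in A$. Given $T\subseteq X^{(N+1)n}$, apply (3) to the slice of $T$ in which the $n$ new coordinates equal $x$. For this slice the spaces $V$ and $U_\varepsilon$ are the same as for $T$, and the space $B$ can only be larger. Hence soundness is preserved.

It remains to treat (C3). Let $\mathcal P'$ and $\mu'=(\lambda\mu,1-\lambda)$ arise from $\mathcal P$ and $\mu$ through $(x^*,y^*)$, $\beta$ and $\lambda$. By induction there is a table $(A,\Omega,b,\pi)$ for $\mathcal P$, of some width $N$, that is $(\varepsilon/2)$-sound for $\mu$. Choose a positive integer $D$ such that

$$2|A|\,(D+1)^{-\varepsilon/2}\le\frac{\varepsilon|\Omega|}{2}.\tag{4}$$

We first construct a table for $\mathcal P'$. For each $g\in A\setminus\Omega$, fix an application of $\mathcal P$ that turns $\pi(b(g))$ into $\pi(g)$. Let $\hat g\in X^N$ be obtained from $\pi(b(g))$ by writing $\beta$ in the coordinate used by the chosen copy of $(x^*,y^*)$.

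Let $L=D|X|^N+1$. Let $R$ be the set of sequences of length $L$ in which a symbol $*$ appears once and every element of $X^N$ appears exactly $D$ times. For $r\in R$ and $v\in\mathbb R^N$, let $r[v]\in\mathbb R^{NL}$ be obtained by substituting $v$ for $*$. For $g\in A\setminus\Omega$, write $r\sim_g r'$ if $r[\hat g]=r'[\hat g]$. This is an equivalence relation on $R$. Each equivalence class has $D+1$ elements, because $\hat g$ appears $D+1$ times in $r[\hat g]$.

Put $\Omega'=\Omega\times R$ and $\pi'(a,r)=r[\pi(a)]$. These vectors lie in a single class of $X^{NL}$. The set $A'$ consists of $\Omega'$ and all triples $(g,r,r')$ with $g\in A\setminus\Omega$, $r\sim_g r'$ and $r\ne r'$. For such a triple, let

$$b'(g,r,r')=(b(g),r),\qquad \pi'(g,r,r')=\lambda\, r'[\pi(g)]+(1-\lambda)\,r[\pi(b(g))].$$

To see that this is a table for $\mathcal P'$, compare $u=r[\pi(b(g))]$ with $v=r'[\pi(g)]$. They can differ only in two blocks:

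- Where $r$ has the symbol $*$, the vectors $u$ and $v$ contain $\pi(b(g))$ and $\hat g$. This accounts for the pair $(x^*,\beta)$.
- Where $r'$ has the symbol $*$, they contain $\hat g$ and $\pi(g)$. This accounts for the pairs of $\mathcal P$, with $(\beta,y^*)$ in place of $(x^*,y^*)$.

Hence $\lambda v+(1-\lambda)u$ is obtained from $u$ by applying $\mathcal P'$.

We now show that the new table is $\varepsilon$-sound for $\mu'$. Fix $n\ge1$ and $T\subseteq X^{NLn}$, and denote the objects associated with the new table by $E'$, $\sigma'$, $V'_T$, $B'_T$, $U'_\varepsilon$. Let $F$ be the vector space over $\mathbb F_2$ with basis $A\times R$, so that

$$F^{\otimes n}=\bigoplus_{\mathbf r\in R^n}E^{\otimes n}\otimes\mathbf r.$$

For $\mathbf r\in R^n$, let $T^{\mathbf r}=\{z\in X^{Nn}:\mathbf r[z]\in T\}$, where the substitution is made block by block. Using the spaces of the old table, define

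$$V=\bigoplus_{\mathbf r}V_{T^{\mathbf r}}\otimes\mathbf r,\qquad W=\bigoplus_{\mathbf r}\big(U_{\varepsilon/2}+B_{T^{\mathbf r}}\big)\otimes\mathbf r.$$

The soundness of the old table gives

$$\dim(V\cap W)\le|R|^n(\varepsilon|\Omega|/2)^n=(\varepsilon|\Omega'|/2)^n.\tag{5}$$

For $g\in A\setminus\Omega$ and $r\in R$, let $\tau_{g,r}=\sum_{r'\sim_g r}(g,r')\in F$. There are at most $|A||R|/(D+1)$ distinct vectors of this form. Let $Z\subseteq F^{\otimes n}$ be spanned by the pure tensors in which at least $\varepsilon n/2$ factors are of this form. There are at most $2^n$ choices for the positions of these factors, so by (4)

$$\dim Z\le2^n(|A||R|)^n(D+1)^{-\varepsilon n/2}\le(\varepsilon|\Omega'|/2)^n.\tag{6}$$

Let $\varphi:E'\to F$ be the linear map that fixes the letters in $\Omega'$ and sends $(g,r,r')$ to $(g,r')$. Define a linear map $\Phi:E'^{\otimes n}\to F^{\otimes n}$ on words $w\in A'^n$ by

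$$\Phi(w)=\begin{cases}\varphi(w_1)\otimes\dots\otimes\varphi(w_n)&\text{if }\pi'(b'(w))\in T,\\0&\text{otherwise.}\end{cases}$$

**Claim.** *The map $\Phi$ sends $V'_T$ bijectively onto $V$. Furthermore, $\Phi(B'_T)\subseteq W$ and $\Phi(U'_\varepsilon)\subseteq W+Z$.*

*Proof of claim.* The spaces $V'_T$ and $V$ are spanned by the same words of $\Omega'^n$, and $\Phi$ fixes these words.

Let $w\in A'^n$ satisfy $\Phi(w)\ne0$, and write $\Phi(w)=u\otimes\mathbf r$ with $u\in A^n$ and $\mathbf r\in R^n$. We have

$$\pi'(w)=\lambda\,\mathbf r[\pi(u)]+(1-\lambda)\,\pi'(b'(w)).$$

Indeed, this identity holds trivially in the blocks where $w_i\in\Omega'$, and by definition in the other blocks. Since $\pi'(b'(w))\in T$ and the map $z\mapsto\mathbf r[z]$ is affine, $\pi(u)\in(T^{\mathbf r})_\mu$ implies $\pi'(w)\in T_{\mu'}$. Thus $u\in B_{T^{\mathbf r}}$ whenever $w\in B'_T$. This shows that $\Phi(B'_T)\subseteq W$.

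Finally, let $e_1\otimes\dots\otimes e_n$ be one of the tensors spanning $U'_\varepsilon$. All words in its expansion have the same image under $b'$. Hence $\Phi$ maps it either to zero or to $\varphi(e_1)\otimes\dots\otimes\varphi(e_n)$. Over $\mathbb F_2$,

$$\varphi\big(\sigma'_{(a,r)}\big)=(a,r)+\sum_{g}\ \sum_{r'\sim_g r,\ r'\ne r}(g,r')=\sigma_a\otimes r+\sum_g\tau_{g,r},$$

where $g$ runs over the letters of $A\setminus\Omega$ with $b(g)=a$. At least $\varepsilon n$ of the factors $\varphi(e_i)$ have this form. When we expand them, every term has at least $\varepsilon n/2$ factors of the form $\tau_{g,r}$, or at least $\varepsilon n/2$ factors of the form $\sigma_a\otimes r$. In the first case the term lies in $Z$. In the second case, expanding its other factors in the basis $A\times R$ shows that it lies in $\bigoplus_{\mathbf r}U_{\varepsilon/2}\otimes\mathbf r\subseteq W$. $\diamond$

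The quotient of $V\cap(W+Z)$ by $V\cap W$ embeds in $(W+Z)/W$, and so has dimension at most $\dim Z$. Therefore the claim, (5) and (6) give

$$\dim\big(V'_T\cap(U'_\varepsilon+B'_T)\big)\le\dim\big(V\cap(W+Z)\big)\le2(\varepsilon|\Omega'|/2)^n\le(\varepsilon|\Omega'|)^n.$$

This is (3) for the new table. $\square$

We can now prove the density theorem. Note that the entries of $y$ need not belong to $X$.

**Theorem 7** *Let $X\subset\mathbb R$ be nonempty and finite, let $m\ge 1$, and let $x\in X^m$ and $y\in\mathbb R^m$ be sorted vectors with $y\prec x$. There are weights $\mu$ with at most $m$ entries and a constant $0<c<|X|$ with the following property.*

*For every $n$ and every $T\subseteq X^n$ with $|T|>2|X|c^n$, there are a class $C$ of $X^n$ and points $t\in T\cap C$ and $z\in(T\cap C)_\mu$ such that $z$ is obtained from $t$ by applying the pattern $\{(x_1,y_1),\dots,(x_m,y_m)\}$ on one or more pairwise disjoint sets of coordinates.*

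*Any weights with which this pattern is constructible may be taken as $\mu$.*

*Proof.* By Corollary 5, the pattern is constructible with some weights $\mu$. By Theorem 6 it has a table $(A,\Omega,b,\pi)$, of some width $N$, that is $\frac12$-sound for $\mu$. Let $c=|X|-1+2^{-1/N}$. We assume that $T\subseteq X^n$ admits no $C,t,z$ as in the statement, and show that $|T|\le2|X|c^n$.

For $v\in X^n$ and $s\in X$, let $n_s(v)$ be the number of entries of $v$ equal to $s$. These numbers depend only on the class of $v$.

**Claim.** *Let $C$ be the class of $v$, and let $k=\lfloor\min_{s\in X}n_s(v)/N\rfloor$. Then $|T\cap C|\le2^{-k}|C|$.*

*Proof of claim.* We may assume that $k\ge1$. The vectors $\pi(w)$, $w\in\Omega^k$, are rearrangements of one another, and each of them contains every $s\in X$ at most $kN\le n_s(v)$ times. So there is $u\in X^{n-kN}$ such that $(\pi(w),u)\in C$ for all $w\in\Omega^k$. For a permutation $\rho$ of the $n$ coordinates, let

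$$T^\rho=\{v'\in X^{Nk}:\rho(v',u)\in T\cap C\}.$$

Let $w\in\Omega^k$ satisfy $\pi(w)\in T^\rho$. If $w'\in A^k\setminus\{w\}$ and $b(w')=w$, then $\pi(w')\notin(T^\rho)_\mu$. Otherwise we could take $t=\rho(\pi(w),u)$ and $z=\rho(\pi(w'),u)$. Hence

$$w=\sigma_{w_1}\otimes\dots\otimes\sigma_{w_k}+\sum_{w'\ne w:\ b(w')=w}w'\ \in\ U_{1/2}+B_{T^\rho}.$$

By (3), at most $2^{-k}|\Omega|^k$ words $w\in\Omega^k$ satisfy $\pi(w)\in T^\rho$.

If $\rho$ is chosen uniformly at random, then for each $w\in\Omega^k$ the point $\rho(\pi(w),u)$ is uniformly distributed in $C$. The expected number of such words is therefore $|\Omega|^k|T\cap C|/|C|$, and the claim follows. $\diamond$

Since $2^{-k}\le2\sum_{s\in X}2^{-n_s(v)/N}$, summing over the classes yields

$$|T|\le2\sum_{s\in X}\ \sum_{v\in X^n}2^{-n_s(v)/N}=2|X|\big(|X|-1+2^{-1/N}\big)^n.\qquad\square$$

## 4 Sets of full capacity and sunflowers

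**Theorem 8** *Let $S\subset\mathbb R$ be nonempty and finite.*

*a) If $S$ is majorization-free, then $h(S^n)\ge|S|^n/(n+1)^{|S|-1}$ for every $n\ge1$.*

*b) If $S$ is not majorization-free, then there is $c<|S|$ such that $h(S^n)\le c^n$ for every $n\ge1$.*

*In particular, $\Theta(S)=|S|$ if and only if $S$ is majorization-free.*

*Proof.* Part a) follows from Theorem 3.

For b), choose distinct sorted vectors $x,y\in S^m$ with $y\prec x$, and let $c$ be given by Theorem 7 with $X=S$. Suppose that $T\subseteq S^n$ is in $S^n$-convex position and $|T|>2|S|c^n$. Let $C,t,z$ be as in Theorem 7.

As $y\in S^m$, we have $z\in\operatorname{conv}(T\cap C)\cap S^n$. Hence $z$ is a vertex of $\operatorname{conv}(T)$. A vertex of $\operatorname{conv}(T)$ that lies in $\operatorname{conv}(T\cap C)$ belongs to $T\cap C$, so $z$ is a rearrangement of $t$.

On the other hand, some $s\in S$ has different multiplicities in $x$ and $y$. Each application of the pattern changes the multiplicity of $s$ by the same nonzero amount, so $z$ is not a rearrangement of $t$. This is a contradiction.

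By Theorem 1, we obtain $h(S^n)\le2|S|c^n$ for all $n$. Therefore $\Theta(S)\le c$, and b) follows from (1). $\square$

Every set that is linearly independent over $\mathbb Q$ is majorization-free. So almost every $k$-point subset of the line has capacity $k$, although its Helly number is at most two.

A rational affine relation does not by itself lower the capacity. Consider $S=\{0,1,1+\sqrt2,2\sqrt2\}$. If two vectors in $S^m$ have the same sum, then their multiplicities differ by a multiple of $(1,-2,2,-1)$. However, $y\prec x$ forces $x$ to contain both the smallest and the largest point of $S$ at least as often as $y$ does. Thus $S$ is majorization-free and $\Theta(S)=4$. In contrast, $\Theta(\{0,1,\sqrt2,1+\sqrt2\})<4$, because $(1,\sqrt2)\prec(0,1+\sqrt2)$.

**Corollary 9** *Let $0<\alpha<1$. If $\alpha$ is irrational, then $\Theta(\{0,\alpha,1\})=3$. If $\alpha=p/q$ in lowest terms, then*

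$$3q^{-2/(q-1)}\le\Theta(\{0,\alpha,1\})<3.$$

*Furthermore, $\Theta(S)<|S|$ for every finite set $S\subset\mathbb Q$ with at least three points.*

*Proof.* If $\alpha$ is irrational, then vectors in $\{0,\alpha,1\}^n$ with the same sum are rearrangements of one another. If $\alpha=p/q$, the same is true for $n=q-1$. The lower bounds follow from Theorem 3 and (1).

For $\alpha=p/q$, the vector with $q-p$ zeros and $p$ ones majorizes $(\alpha,\dots,\alpha)$, so Theorem 8 b) applies. Every set of at least three rationals contains an affine image of such a set, and is therefore not majorization-free. $\square$

Thus the constant in Theorem 8 b) cannot be chosen to depend on $|S|$ only. In the next statement we identify the $k$-point subsets of $\mathbb R$ with the vectors $s\in\mathbb R^k$ such that $s_1<\dots<s_k$.

**Corollary 10** *On the $k$-point subsets of $\mathbb R$, the function $\Theta$ is continuous exactly at the majorization-free sets.*

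*Proof.* Let $S$ be majorization-free, and fix $n$. There are finitely many pairs of distinct multisets of $n$ indices from $[k]$. For each pair, majorization between the corresponding vectors is a closed condition on $(s_1,\dots,s_k)$. So all sets $S'$ near $S$ satisfy the assumption of Theorem 3 for this $n$, and hence $k(n+1)^{-(k-1)/n}\le\Theta(S')\le k$. As $n$ is arbitrary, $\Theta$ is continuous at $S$.

If $S$ is not majorization-free, then $\Theta(S)<k$, while $S$ is a limit of sets that are linearly independent over $\mathbb Q$ and so have capacity $k$. $\square$

**Corollary 11** *Let $S=S_1\times\dots\times S_d$, where $S_1,\dots,S_d\subset\mathbb R$ are nonempty and finite. Then $\Theta(S)=|S|$ if and only if $S_1,\dots,S_d$ are all majorization-free.*

*Proof.* Theorem 2 gives $\Theta(S)\ge\prod_i\Theta(S_i)$. For each $i$, the set $S^n$ is a union of $(|S|/|S_i|)^n$ parallel copies of $S_i^n$. A set in $S^n$-convex position has at most $h(S_i^n)$ points in each copy, so $\Theta(S)\le\Theta(S_i)|S|/|S_i|$. The result now follows from Theorem 8. $\square$

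Theorem 7 also has the following consequence for set systems.

**Corollary 12** *For all integers $0<p<q$ there is $c<2$ with the following property. Every family of more than $4c^n$ subsets of $[n]$ has members $A_1,\dots,A_q$ of the same size, possibly repeated but not all equal, such that every element of $[n]$ lies in exactly $0$, $p$ or $q$ of them.*

*Proof.* Let $X=\{0,1\}$, let $x$ have $q-p$ zeros and $p$ ones, and let $y=(p/q,\dots,p/q)$. By Lemma 4, we may apply Theorem 7 with weights in $\frac1q\mathbb Z$. Then $z$ is the average of $q$ characteristic vectors of members of the family, all in one class. We have $z\in\{0,p/q,1\}^n$, and at least one entry of $z$ equals $p/q$. $\square$

When $p=1$, these sets are distinct and form a sunflower. So this case recovers the theorem of Bucić, He and Lee [7], although with a much weaker constant: the width of our tables grows exponentially at each use of (C3).

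We close with the case that remains open. For a finite set $S\subset\mathbb R^d$, the proof of Theorem 3 still gives $\Theta(S)=|S|$, provided that for every $n$ the convex hull of the rearrangements of any $n$-tuple of points of $S$ contains no further point of $S^n$. We do not know whether this condition is necessary when $d\ge2$, since Lemma 4 relies on the order of the line. A test case is the set formed by the vertices and the centroid of a tetrahedron.
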